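Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The exact gain of on-line over off-line quantization in high-dimensional filtering

We determine how many points a quantization filter needs in high dimension, as a function of the measurements available when its grid is chosen. The horizon is fixed, the noises are additive and Gaussian, and the weights are nonnegative. For every Lipschitz model, the smallest on-line grid that reproduces the posterior has $\exp I(X_t;X_{t+1}\mid Y_1,\dots,Y_t)$ points, to exponential order. For linear models and nonlinear lattice models with bi-Lipschitz dynamics, the smallest off-line grid is larger by the factor $\exp I(X_t;Y_1,\dots,Y_t)$, to the same order. Exponentially smaller grids fail for every choice of points and weights, and recursive filters attain both sizes.

## 1. Introduction

Many nonlinear filters replace the conditional distribution of the state by finitely many weighted points. A basic design choice is whether to fix these points in advance or to move them as the data arrive. We study this choice for the model

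$$X_k=F(X_{k-1})+W_k,\qquad Y_k=G(X_k)+V_k,\qquad k\ge1,\tag{1}$$

where $X_k\in\mathbb R^d$, $Y_k\in\mathbb R^m$ and $X_0\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0>0$. The noises are nondegenerate Gaussian vectors, independent of each other and of $X_0$. We choose coordinates in which they are standard.

Write $n=d+m$, $\mathcal Y_t=(Y_1,\dots,Y_t)$ and $\mathcal Y_s^t=(Y_{s+1},\dots,Y_t)$. Let $\pi_t$ be the probability density function (pdf) of $X_t$ given $\mathcal Y_t$.

Pagès and Pham [2] approximate $\pi_t$ on grids computed off-line; see [3, 4] for later error bounds and a comparison with particle filters. Feuer and Goodwin [1] proposed to quantize the posterior on-line. They supported the proposal with an upper bound on the error and a scalar experiment, and noted that high dimension remains an obstacle. Upper bounds for particular algorithms leave open how much the best on-line grid gains over the best off-line one.

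We answer this question as $n\to\infty$ with $t$ fixed. Let $N^*(s,t)$ be the smallest number of points at time $t$ from which Bayes' rule recovers $\pi_{t+1}$ to a given accuracy, when the points depend only on $\mathcal Y_s$. The weights may depend on all of $\mathcal Y_t$. Our main result is

$$\log N^*(s,t)=I_{s,t}+o(n),\qquad I_{s,t}:=I(X_t;X_{t+1}\mid\mathcal Y_t)+I(X_t;\mathcal Y_s^t\mid\mathcal Y_s),\tag{2}$$

where $I$ is mutual information in nats. The first term is paid by every grid. The second is the information about the state that was missing when the grid was chosen.

We prove (2) for linear models and for translation-invariant nonlinear lattice models, with $F$ bi-Lipschitz and $G$ Lipschitz. No mixing, contraction or weak interaction is assumed. For $s=t$ it suffices that $F$ and $G$ are Lipschitz. In the linear and lattice models with $G$ a multiple of the identity, we also show that the same gap appears if only the conditional mean is wanted.

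Exponential sample sizes are known to be necessary for particle filters and importance sampling [5, 6, 7]. Chatterjee and Diaconis [7] locate the threshold for importance sampling at a relative entropy. These results concern sampled points with prescribed weights, whereas (2) optimizes over both. The best approximation of a scalar Gaussian mixture by a finite one is studied in [8].

The closest ideas come from information theory: common information [9], channel resolvability [10] and channel synthesis [11]. Our upper bound adapts their soft covering argument to a recursion. The lower bound must overcome two further difficulties.

First, Bayes' rule renormalizes. Points of exponentially small weight can therefore dominate the posterior, and an accurate posterior need not come from an accurate prediction. Lemmas 3.2 and 3.3 deal with this.

Second, the grid is seen only through the process noise. Counting points gives a bound in terms of what the measurements say about $X_{t+1}$, while (2) involves $X_t$. Lemma 3.4 supplies the required deconvolution.

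## 2. Quantization schemes

Throughout, $\gamma$ is the standard Gaussian pdf in the relevant dimension.

### 2.1. *Off-line and on-line grids*

Fix $0\le s\le t$. An *$(N,s)$-scheme* consists of points $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$ that are measurable functions of $\mathcal Y_s$, and probability weights $P_{t,1},\dots,P_{t,N}$ that are measurable functions of $\mathcal Y_t$. Both may also depend on an independent random seed. Off-line grids have $s=0$ and on-line grids have $s=t$.

The predicted pdf and the output of the scheme are

$$\bar p(x)=\sum_{j=1}^NP_{t,j}\,\gamma(x-F(x_{t,j})),\qquad \widetilde\pi_{t+1}(x)\propto\gamma(Y_{t+1}-G(x))\,\bar p(x).\tag{3}$$

This is the output used in [1], except that we keep the process noise exact instead of placing it on a second grid. Thus only the state grid is counted.

As in [1], we ask for accuracy over a class of bounded Lipschitz functions. For $r\ge0$ put

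$$e(r)=\mathbb E\sup_f\left|\int f\,(\pi_{t+1}-\widetilde\pi_{t+1})\,dx\right|,\tag{4}$$

where $f:\mathbb R^d\to[0,1]$ and $[f]_{Lip}\le1/r$. For $r=0$ all measurable $f$ are allowed, so $e(0)$ is the mean total variation error. Clearly $e(r)\le e(0)\le1$.

Given $r$ and a fixed tolerance in $(0,1)$, we define $N^*(s,t)$ as the least $N$ for which some $(N,s)$-scheme has $e(r)$ within that tolerance.

### 2.2. *Three recursive filters*

Let $\sigma_k$ be the joint pdf of $(\mathcal Y_k,X_k)$, that is, the unnormalized filter. Start from $\widetilde\sigma_0=\sigma_0$. At time $k$, draw $N_k$ independent points $x_{k,j}$ from a pdf $q_k$ and set

$$\widetilde\sigma_{k+1}(x)=\gamma(Y_{k+1}-G(x))\,\frac1{N_k}\sum_{j=1}^{N_k}\frac{\widetilde\sigma_k(x_{k,j})}{q_k(x_{k,j})}\,\gamma(x-F(x_{k,j})).\tag{5}$$

After normalization this has the form (3). Take $q_0=\sigma_0$ and $s_0=0$. For $k\ge1$, each of the following choices gives an $(N_k,s_k)$-scheme.

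- *On-line*, $s_k=k$. Here $q_k=\widetilde\pi_k$, which is the fully adapted particle filter [12].
- *One step late*, $s_k=k-1$. Here $q_k$ is the filter's own predicted pdf, which gives the points and weights of the bootstrap filter [13].
- *Off-line*, $s_k=0$. Here $q_k$ is the unconditional pdf of $X_k$. The grids and transition matrices can be computed in advance, as in the stochastic mesh [14].

## 3. Error analysis

We write $h$ for differential entropy, $D$ for relative entropy and $\mathcal W$ for the quadratic Wasserstein distance. Conditional entropies and relative entropies are averaged over the conditioning variables. Entropies without a subscript refer to (1).

**Assumption 1:** The Lipschitz ratios of $F$ and $G$, and the norm $\|\Sigma_0\|$, are at most a constant $L\ge1$. The times satisfy $0\le s\le t<T$ for a fixed $T$.

**Assumption 2:** We have a sequence of models with $n\to\infty$, satisfying $|F(x)-F(x')|\ge|x-x'|/L$, of one of two kinds.

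1. *Linear models.* $F$ and $G$ are linear.
2. *Lattice models.* Each site of the torus $(\mathbb Z/M\mathbb Z)^\nu$ carries fixed numbers of state and measurement coordinates. The components of $F$ and $G$ at a site are fixed functions of the states within a fixed distance, the same at every site. The matrix $\Sigma_0$ is a fixed multiple of the identity. Only $M$ varies.

**Remark 1:** Assumption 2 covers small Euler steps of translation-invariant lattice equations with local Lipschitz drift and sensors. It also covers independent copies of the example $F(x)=0.9x$, $G(x)=|x|$ of [1].

Constants $C,c>0$ may depend on $L$, $T$ and other fixed parameters, but never on $n$ or on the scheme. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use the following standard facts [15].

- Talagrand's inequality: $\mathcal W(\mu,\gamma)^2\le2D(\mu\|\gamma)$.
- The log-Sobolev inequality: $D(\mu\|\gamma)\le\frac12\int|\nabla\log(\mu/\gamma)|^2d\mu$.
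- Displacement convexity: $D(\cdot\|\gamma)$ is convex along Wasserstein geodesics.

We also use elementary properties of a Gaussian mixture. If $p$ is the pdf of $U+W$, with $W\sim\gamma$ independent of $U$, then

$$\nabla\log p(x)=-\mathbb E\{W\mid U+W=x\},\qquad\nabla^2\log p\succeq-\mathrm{Id}.\tag{6}$$

The first lemma combines a score bound familiar from empirical Bayes theory [16] with the entropy continuity argument of [17].

**Lemma 3.1:** *Let Assumption 1 hold. Let $S$ be $W_k$, $V_k$, $\mathcal Y_k$ or $(X_k,\mathcal Y_j)$, where $0\le j<k\le T$, and let $p$ be its pdf. Then*

$$\mathbb P\{|\log p(S)+h(S)|>\lambda\}\le Ce^{-c\lambda^2/n},\qquad0\le\lambda\le n.\tag{7}$$

*If a law $Q$ satisfies $D(Q\|p)\le b=O(n)$, then*

$$\mathcal W(Q,p)\le C\sqrt b,\qquad|h(Q)-h(S)|\le C\sqrt{nb}.\tag{8}$$

**Proof:** Each such $S$ has dimension at most $Cn$ and equals $\Psi(\zeta)$, where $\zeta$ is standard Gaussian and $\Psi$ is $C$-Lipschitz. It also has the form $U+W$ of (6). For $(X_k,\mathcal Y_j)$ the independent summand is $(W_k,V_1,\dots,V_j)$.

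Put $\Phi=(2\log(\gamma(0)/p))^{1/2}$. By (6) and Jensen's inequality,

$$|\nabla\log p(x)|^2\le2\log\mathbb E\{e^{|W|^2/2}\mid S=x\}=\Phi(x)^2.$$

Since $-\log p=\Phi^2/2-\log\gamma(0)$, it follows that $\Phi$ is $1$-Lipschitz. Comparing $p$ with a translate of $\gamma$ gives $\mathbb E\Phi(S)^2\le\mathbb E|S-\mathbb ES|^2\le Cn$. Gaussian concentration for $\Phi\circ\Psi$ now yields (7).

The law $Q$ is the image under $\Psi$ of $((dQ/dp)\circ\Psi)\gamma$, whose relative entropy with respect to $\gamma$ is at most $b$. Talagrand's inequality gives the first part of (8). Hence $|\mathbb E_Q\Phi^2-\mathbb E\Phi^2|\le C\sqrt{nb}$. The second part follows from $h(Q)=-\mathbb E_Q\log p-D(Q\|p)$. $\square$

The next lemma says that a joint law with nearly correct conditionals in both directions has a nearly correct marginal. Related inequalities have been proved by transport arguments under curvature or log-concavity assumptions [18, 19]. Here the posterior need not be log-concave.

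**Lemma 3.2:** *Let $\Lambda(x,y)=\gamma(x)\gamma(y-G(x))$, where $G$ is $L$-Lipschitz and $L\ge1$. For a law $Q$ with $D(Q\|\Lambda)<\infty$, put $\alpha=D(Q_{X|Y}\|\Lambda_{X|Y})$ and $\beta=D(Q_{Y|X}\|\Lambda_{Y|X})$. Then*

$$D(Q_X\|\gamma)\le8L^2\alpha+16L^2\beta.$$

**Proof:** Write $K=D(Q_X\|\gamma)$. Let $\Theta$ be the optimal transport map from $Q_X$ to $\gamma$, and put $X_\tau=(1-\tau)X+\tau\Theta(X)$. Displacement convexity and Talagrand's inequality give

$$D(\mathrm{law}(X_\tau)\|\gamma)\le(1-\tau)K,\qquad\mathbb E_Q|\Delta|^2\le2\tau^2L^2K,$$

where $\Delta=G(X)-G(X_\tau)$. Talagrand's inequality also gives $\mathbb E_Q|\mathbb E_Q\{Y-G(X)\mid X\}|^2\le2\beta$. Therefore

$$\begin{aligned}\mathbb E_QD\big(Q_{Y|X}\,\|\,\gamma(\cdot-G(X_\tau))\big)&=\beta+\mathbb E_Q\{(Y-G(X))\cdot\Delta\}+\tfrac12\mathbb E_Q|\Delta|^2\\&\le\beta+2\tau L\sqrt{\beta K}+\tau^2L^2K.\end{aligned}$$

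Moving $X$ does not change the law of $Y$. By the chain rule, data processing and convexity,

$$\begin{aligned}K+\beta-\alpha=D(Q_Y\|\Lambda_Y)&\le D(\mathrm{law}(X_\tau,Y)\|\Lambda)\\&\le(1-\tau)K+\beta+2\tau L\sqrt{\beta K}+\tau^2L^2K.\end{aligned}$$

With $\tau=1/(2L^2)$ this becomes $K/2\le2L^2\alpha+2L\sqrt{\beta K}$. Finally, $2L\sqrt{\beta K}\le K/4+4L^2\beta$. $\square$

We now show that a grid whose posterior is even slightly accurate can be reweighted to give a good prediction.

**Lemma 3.3:** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. Suppose that a deterministic $(N,s)$-scheme has $e(r)\le1-\varepsilon$ for some $0\le r\le\sqrt n$. Put $u_j=F(x_{t,j})$. Then there is a law $Q$ of a triple $(\mathcal Y_t,J,X)$, with $J\in\{1,\dots,N\}$, such that*

$$D\big(Q_{\mathcal Y_t,X}\,\|\,\mathrm{law}(\mathcal Y_t,X_{t+1})\big)\le b,\qquad D\big(Q_{X|\mathcal Y_t,J}\,\|\,\gamma(\cdot-u_J)\big)\le b,\tag{9}$$

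*where $b=C(1+r\sqrt n)$.*

**Proof:** Let $p$ be the pdf of $X_{t+1}$ given $\mathcal Y_t$, and put $\rho=\widetilde\pi_{t+1}/\pi_{t+1}$. As a function of $x$, $\rho$ is proportional to $\bar p/p$.

Apply Kantorovich duality for the metric $\min(1,|x-x'|/r)$, or maximal coupling if $r=0$. Given $\mathcal Y_{t+1}$, we obtain a coupling of $X_{t+1}$ with a vector $\widetilde X\sim\widetilde\pi_{t+1}$ such that

$$\mathbb P\{|X_{t+1}-\widetilde X|\le r\}\ge\varepsilon.$$

Put $\psi=-\nabla\log\bar p$. On this event, the Hessian bound in (6), applied to $\bar p$ and to $p$, gives

$$\log\rho(\widetilde X)\le\log\rho(X_{t+1})+r|\psi(\widetilde X)|+r|\nabla\log p(X_{t+1})|+r^2.\tag{10}$$

We have $\mathbb E\rho(X_{t+1})=1$, $\mathbb E|\nabla\log p(X_{t+1})|^2\le d$ and $\mathbb E|V_{t+1}|^2=m$. Outside an event of probability $3\varepsilon/8$, these three random variables are at most $8/\varepsilon$, $8n/\varepsilon$ and $8n/\varepsilon$ respectively. If also $|X_{t+1}-\widetilde X|\le r$, then

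$$|Y_{t+1}-G(\widetilde X)|\le R:=L\sqrt n+(8n/\varepsilon)^{1/2}.$$

To bound $\psi$ there, define $\chi(x)=\min\{1,(2-|Y_{t+1}-G(x)|/R)_+\}$. We have $|\nabla\chi|\le1$ and $\operatorname{div}\psi\le d$. On the support of $\chi$ we have $|\nabla\log\widetilde\pi_{t+1}+\psi|\le2LR$. The identity $\int\operatorname{div}(\chi^2\psi\,\widetilde\pi_{t+1})\,dx=0$ therefore shows that $a^2=\int\chi^2|\psi|^2\widetilde\pi_{t+1}\,dx$ satisfies

$$a^2\le d+(2+2LR)a.$$

Thus $a\le C\sqrt n$, and $\chi(\widetilde X)|\psi(\widetilde X)|\le C\sqrt n$ outside a further event of probability $\varepsilon/8$. By (10), for a suitable $b_0=C(1+r\sqrt n)$,

$$\mathbb P\{\log\rho(\widetilde X)\le b_0\}\ge\varepsilon/2.\tag{11}$$

Define two laws $P^*$ and $\widetilde P$ of $(\mathcal Y_{t+1},X,J)$. Under both, $\mathcal Y_{t+1}$ has its true law. Next, $X$ is drawn from $\pi_{t+1}$ under $P^*$ and from $\widetilde\pi_{t+1}$ under $\widetilde P$. Finally, under both, $J=j$ with probability $P_{t,j}\gamma(X-u_j)/\bar p(X)$. Then $d\widetilde P/dP^*=\rho(X)$.

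Let $Q$ be $\widetilde P$ conditioned on $\log\rho(X)\le b_0$. By (11),

$$D(Q\|\widetilde P)\le\log(2/\varepsilon),\qquad D(Q\|P^*)\le b_0+\log(2/\varepsilon).\tag{12}$$

Now condition on $(\mathcal Y_t,J)$ and consider $\Lambda(x,y)=\gamma(x-u_J)\gamma(y-G(x))$. Under $\widetilde P$, the law of $X$ given $Y_{t+1}$ is $\Lambda_{X|Y}$. Under $P^*$, the law of $Y_{t+1}$ given $X$ is $\Lambda_{Y|X}$. By the chain rule, the two quantities in (12) bound the averages of $\alpha$ and $\beta$ respectively.

Since $dQ/dP^*$ is bounded, $Q_{X|\mathcal Y_t,J}$ almost surely has a bounded pdf and a finite second moment. The finiteness condition of Lemma 3.2 therefore holds. That lemma, translated by $u_J$, gives the second part of (9). The first part follows from (12) by data processing. $\square$

The last lemma removes the process noise from an information bound.

**Lemma 3.4:** *Let Assumptions 1 and 2 hold, and fix $s<t$ and $v>0$. Let $Q$ be a law of $(\xi,\mathcal Y_t)$, depending on $n$, such that*

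$$\mathcal W\Big(\mathrm{law}_Q\big(F(\xi)+\sqrt v\,W,\mathcal Y_t\big),\ \mathrm{law}\big(F(X_t)+\sqrt v\,W,\mathcal Y_t\big)\Big)=o(\sqrt n),\tag{13}$$

*where on each side $W\sim\gamma$ is independent of the other variables. Then*

$$h_Q(\mathcal Y_s^t\mid\xi,\mathcal Y_s)\le h(\mathcal Y_s^t\mid X_t,\mathcal Y_s)+o(n).\tag{14}$$

**Proof:** *Linear models.* The covariance of $(X_t,\mathcal Y_t)$ has norm at most $C$. The covariance of $(X_t,\mathcal Y_s)$ dominates the identity, and so does the conditional covariance of $\mathcal Y_s^t$ given this vector. Since $\|F^{-1}\|\le L$, the true conditional pdf satisfies

$$-\log p(\mathcal Y_s^t\mid x,\mathcal Y_s)=\text{const}+\tfrac12|A(F(x),\mathcal Y_t)|^2$$

for a linear map $A$ with $\|A\|\le C$.

Adding $\sqrt v\,W$ to the first argument of $A$ increases the mean of this quadratic form by the same amount under both laws. By (13), the increased means differ by $o(n)$, and hence so do the original ones. Cross entropy bounds entropy from above, which proves (14).

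*Lattice models.* We first identify the local limit of $Q$. Average $Q$ over the shifts of the torus, and extend the fields periodically to $\mathbb Z^\nu$. By (13), $\mathbb E_Q|F(\xi)|^2+\mathbb E_Q|\mathcal Y_t|^2\le Cn$. Assumption 2 then gives $\mathbb E_Q|\xi|^2\le Cn$. The averaged laws thus have bounded second moments at each site and are tight.

Let $(\xi,\mathcal Y')$ be a subsequential limit. It is stationary and has finite second moments. In any fixed window, the torus model has the same law as the model on $\mathbb Z^\nu$ once $M$ is large. Averaging the coupling in (13) over shifts therefore shows that

$$\big(F(\xi)+\sqrt v\,W,\mathcal Y'\big)\overset{\rm law}=\big(F(X_t)+\sqrt v\,W,\mathcal Y_t\big)\quad\text{on }\mathbb Z^\nu.$$

Gaussian characteristic functions do not vanish, so $(F(\xi),\mathcal Y')$ and $(F(X_t),\mathcal Y_t)$ have the same law. Couple the two systems so that these pairs are equal, with $\xi$ and $X_t$ conditionally independent given the common value. This coupling is stationary.

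Restrict $\xi$ and $X_t$ to a cube of side $M$, and regard the cube as a torus. Their images under the torus map $F$ differ at only $O(M^{\nu-1})$ sites. Assumption 2 gives

$$M^\nu\,\mathbb E|\xi(0)-X_t(0)|^2\le CM^{\nu-1}.$$

Letting $M\to\infty$ shows that $\xi=X_t$. Thus the averaged law of $(\xi,\mathcal Y_t)$ converges in every finite window to the true law of $(X_t,\mathcal Y_t)$.

Next we bound the left side of (14). Fix a cube $B$ of side $\ell$, and write $S[B]$ for the restriction of a field $S$ to $B$. Put

$$h_\ell=h(\mathcal Y_s^t[B]\mid X_t[B],\mathcal Y_s[B]),$$

which does not depend on $M$ for large $M$. Let $\bar h_\ell$ be the same quantity under the averaged law, with $\xi$ in place of $X_t$.

Every site lies in exactly $\ell^\nu$ translates $B'$ of $B$. Shearer's inequality [20] therefore gives $\ell^\nu h(S)\le\sum_{B'}h(S[B'])$, also conditionally. Removing conditioning and averaging laws can only increase conditional entropy. Hence

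$$h_Q(\mathcal Y_s^t\mid\xi,\mathcal Y_s)\le(M/\ell)^\nu\,\bar h_\ell.\tag{15}$$

Moreover, $\limsup_M\bar h_\ell\le h_\ell$. Indeed, if $\omega$ is a product Laplace pdf, then

$$h(S\mid S')=-\mathbb E\log\omega(S)-D\big(\mathrm{law}(S,S')\,\|\,\omega\otimes\mathrm{law}(S')\big).$$

Under weak convergence with bounded second moments, the first term converges and the relative entropy is lower semicontinuous.

It remains to bound the right side of (14) from below. Partition the torus into cubes of side $\ell$ and $o(n)$ single sites. Define a decoupled model by replacing with zero, in each component of $F$ and $G$, every state outside that component's block. The blocks of this model are independent.

The relative entropy of the true path law with respect to the decoupled one is half the sum, over times up to $t$, of the mean squared changes in $F$ and $G$. Only sites near block boundaries contribute, so it is at most $Cn/\ell+o(n)$. Among product laws, relative entropy is minimized by the product of the marginals. For $S=(X_t,\mathcal Y_t)$ we obtain

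$$\sum_{\text{blocks }B'}h(S[B'])-h(S)\le Cn/\ell+o(n).$$

Combining this with subadditivity of $h(X_t,\mathcal Y_s)$ gives

$$h(\mathcal Y_s^t\mid X_t,\mathcal Y_s)\ge(M/\ell)^\nu h_\ell-Cn/\ell-o(n),\tag{16}$$

with $C$ independent of $\ell$. Compare (15) and (16), and let first $M$ and then $\ell$ tend to infinity. $\square$

We can now prove the bounds that hold for all Lipschitz models. They match when $s=t$.

**Theorem 3.5:** *Let Assumption 1 hold.*

*(a) Let $0\le\lambda\le n$. If $\log N\ge I_{s,t}+\lambda$, then some deterministic $(N,s)$-scheme has $e(0)\le Ce^{-c\lambda^2/n}$. Each recursive filter of Section 2.2 satisfies the same bound if $\log N_k\ge I_{s_k,k}+\lambda$ for all $k\le t$.*

*(b) Fix $\varepsilon\in(0,1)$. If an $(N,s)$-scheme has $e(r)\le1-\varepsilon$ for some $0\le r\le\sqrt n$, then*

$$\log N\ge I(X_t;X_{t+1}\mid\mathcal Y_s)-C\big(\sqrt n+r^{1/2}n^{3/4}\big).$$

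**Proof:** (a) Let $\|\cdot\|_1$ be the $L^1$ norm over both measurements and state, averaged over the seed. Put $a_k=\|\widetilde\sigma_k-\sigma_k\|_1$. Normalization at most doubles an $L^1$ error, and total variation is half the $L^1$ distance. Thus $e(0)\le a_{t+1}$.

For a function $\varphi$ of the measurements and the state at time $k$, define

$$\mathcal K\varphi(x)=\int\varphi(\xi)\gamma(x-F(\xi))\,d\xi,\qquad\widehat{\mathcal K}\varphi(x)=\frac1{N_k}\sum_j\frac{\varphi(x_{k,j})}{q_k(x_{k,j})}\gamma(x-F(x_{k,j})).$$

The second is an unbiased estimate of the first. Hence $\widetilde\sigma_k$ has mean $\sigma_k$. Integrating out $Y_{k+1}$ gives $a_{k+1}=\|\widehat{\mathcal K}\widetilde\sigma_k-\mathcal K\sigma_k\|_1$.

With $p$ denoting true pdfs, consider the information density

$$i=\log\frac{p(\mathcal Y_s^k\mid X_k,\mathcal Y_s)\,\gamma(X_{k+1}-F(X_k))}{p(X_{k+1},\mathcal Y_s^k\mid\mathcal Y_s)}.$$

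Its mean is $I_{s,k}$. Since $p(X_k,\mathcal Y_k)=p(X_k,\mathcal Y_{k-1})\gamma(V_k)$, it is a signed sum of a bounded number of the log-densities in Lemma 3.1.

Suppose that $\varphi\ge0$ is determined before the draw at time $k$, has mean $\sigma_k$, and satisfies

$$\varphi(\xi)/q_k(\xi)=z\,p(\mathcal Y_s^k\mid X_k=\xi,\mathcal Y_s),\tag{17}$$

where $z$ does not depend on $\xi$ and has mean $p(\mathcal Y_s)$ over the seed. We claim that, for every $\theta$,

$$\|\widehat{\mathcal K}\varphi-\mathcal K\varphi\|_1\le2\,\mathbb P\{i>\theta\}+(e^\theta/N_k)^{1/2}.\tag{18}$$

Split the sum and the integral according to whether $i$, evaluated at $(X_k,X_{k+1})=(\xi,x)$, exceeds $\theta$. The parts with $i>\theta$ contribute at most the first term. The rest of the sum is unbiased for the rest of the integral, with conditional variance at most

$$N_k^{-1}e^\theta\,z\,p(x,\mathcal Y_s^k\mid\mathcal Y_s)\,\mathcal K\varphi(x).$$

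Both $z\,p(x,\mathcal Y_s^k\mid\mathcal Y_s)$ and $\mathcal K\varphi$ have norm one. The Cauchy–Schwarz inequality proves (18). For $\theta=I_{s,k}+\lambda/2$, its right side is at most $Ce^{-c\lambda^2/n}$ by (7).

For the first two recursive filters, $\varphi=\widetilde\sigma_k$ satisfies (17), and $\|\mathcal K(\widetilde\sigma_k-\sigma_k)\|_1\le a_k$. For the off-line filter, $\varphi=\sigma_k$ satisfies (17), and $\|\widehat{\mathcal K}(\widetilde\sigma_k-\sigma_k)\|_1\le a_k$. In all three cases,

$$a_{k+1}\le a_k+Ce^{-c\lambda^2/n},\qquad a_0=0.$$

For general $s$, apply (18) once, with $k=t$, $\varphi=\sigma_t$ and $q_t=p(\cdot\mid\mathcal Y_s)$. Some value of the seed does at least as well as the average, which gives a deterministic scheme.

(b) We may again fix the seed. Take $Q$ and $b$ from Lemma 3.3. Talagrand's inequality gives $\mathbb E_Q|X-u_J|^2\le(\sqrt d+\sqrt{2b})^2$, so

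$$h_Q(X-u_J)\le h(W_{t+1})+C\sqrt{nb}.$$

For $s\le k\le t$, the point $u_J$ is a function of $(J,\mathcal Y_k)$. By (8) and (9),

$$I_Q(J;X\mid\mathcal Y_k)\ge h_Q(X\mid\mathcal Y_k)-h_Q(X-u_J)\ge I(X_t;X_{t+1}\mid\mathcal Y_k)-C\sqrt{nb}.\tag{19}$$

The left side is at most $\log N$. Taking $k=s$ completes the proof. $\square$

Our main theorem closes the gap between (a) and (b) when $s<t$.

**Theorem 3.6:** *Let Assumptions 1 and 2 hold, let $r=o(\sqrt n)$, and fix $\varepsilon\in(0,1)$. Every sequence of $(N,s)$-schemes with $e(r)\le1-\varepsilon$ satisfies*

$$\log N\ge I_{s,t}-o(n).$$

*Consequently (2) holds for every tolerance in $(0,1)$. In particular,*

$$\log\frac{N^*(0,t)}{N^*(t,t)}=I(X_t;\mathcal Y_t)+o(n).\tag{20}$$

**Proof:** Theorem 3.5 covers $s=t$, so let $s<t$. Fix the seed and take $Q$ from Lemma 3.3, where now $b=o(n)$. Put $\xi=x_{t,J}$.

Apply Talagrand's inequality conditionally on $(\mathcal Y_t,J)$. It couples $X-F(\xi)$, at mean squared distance at most $2b$, with a standard Gaussian vector independent of $(\mathcal Y_t,J)$. Together with (8) and (9), this proves (13) with $v=1$.

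The grid depends only on $\mathcal Y_s$, so $\xi$ is a function of $(J,\mathcal Y_s)$. By (8) and Lemma 3.4,

$$\begin{aligned}I_Q(J;\mathcal Y_s^t\mid\mathcal Y_s)&\ge h_Q(\mathcal Y_s^t\mid\mathcal Y_s)-h_Q(\mathcal Y_s^t\mid\xi,\mathcal Y_s)\\&\ge I(X_t;\mathcal Y_s^t\mid\mathcal Y_s)-o(n).\end{aligned}$$

The chain rule gives

$$\log N\ge I_Q(J;\mathcal Y_s^t\mid\mathcal Y_s)+I_Q(J;X\mid\mathcal Y_t).$$

Bound the last term by (19) with $k=t$. This proves the lower bound, and Theorem 3.5(a) with $\lambda=n^{2/3}$ matches it. $\square$

Often only an estimate of the state is wanted. Let $\widehat x$ and $\widetilde x$ be the means of $\pi_{t+1}$ and $\widetilde\pi_{t+1}$. Then $\mathcal E=\mathbb E|\widetilde x-\widehat x|^2$ is the excess mean square error over the optimal filter.

**Theorem 3.7:** *Let Assumptions 1 and 2 hold, with $G(x)=\kappa x$ for a fixed $\kappa\ne0$. Put*

$$I'_{s,t}=I(X_t;Y_{t+1}\mid\mathcal Y_t)+I(X_t;\mathcal Y_s^t\mid\mathcal Y_s).$$

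*Every sequence of $(N,s)$-schemes with $\mathcal E=o(n)$ has $\log N\ge I'_{s,t}-o(n)$. If $\log N\ge I'_{s,t}+\delta n$ for a fixed $\delta>0$, then there are $(N,s)$-schemes, not necessarily recursive, with $\mathcal E\to0$.*

**Proof:** Put $Z=Y_{t+1}/\kappa$ and $v=1+\kappa^{-2}$, and let $\gamma_v$ be the pdf of $\mathcal N(0,v\,\mathrm{Id})$. Then $Z$ is $F(X_t)$ plus independent noise with pdf $\gamma_v$. Let $p$ be the pdf of $Z$ given $\mathcal Y_t$, and put $q=\sum_jP_{t,j}\gamma_v(\cdot-u_j)$. A rescaling of (6) gives

$$\widehat x-\widetilde x=\kappa^{-2}\,\nabla\log(p/q)(Z).\tag{21}$$

For the lower bound, fix the seed. Under $Q$, let $(\mathcal Y_t,Z)$ have its true law, and choose $J=j$ with probability $P_{t,j}\gamma_v(Z-u_j)/q(Z)$. Given $(\mathcal Y_t,J)$, the pdf of $Z$ is proportional to $\gamma_v(\cdot-u_J)\,p/q$. By (21) and the log-Sobolev inequality,

$$D\big(Q_{Z|\mathcal Y_t,J}\,\|\,\gamma_v(\cdot-u_J)\big)\le v\kappa^4\mathcal E/2=o(n).$$

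This is (9) with $Z$ and $\gamma_v$ in place of $X$ and $\gamma$, and with the first relative entropy equal to zero. The derivation of (19) and the proof of Theorem 3.6 now apply with noise variance $v$.

For the upper bound we may assume $\delta\le1$ and $N=\lceil\exp(I'_{s,t}+\delta n)\rceil\le e^{Cn}$. Sample from the law of $X_t$ given $\mathcal Y_s$, with the exact importance weights. The proof of (18), with kernel $\gamma_v$, gives $\mathbb E\int|p-q|\le Ce^{-cn}$.

The second partial derivatives of $p$ and $q$ have bounded $L^1$ norms. Landau's inequality $\|g'\|_{L^1}^2\le4\|g\|_{L^1}\|g''\|_{L^1}$, applied in each coordinate, therefore gives $\mathbb E\int|\nabla(p-q)|\le Ce^{-cn}$.

The set $\{|p-q|\le p/2\}$ contains $Z$ with probability at least $1-Ce^{-cn}$. On it,

$$p\,|\nabla\log(p/q)|\le2|\nabla(p-q)|+2|p-q|\,|\nabla\log p|.$$

By the Cauchy–Schwarz and Markov inequalities, (21) is exponentially small outside an event of exponentially small probability.

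Finally, $|\nabla\log q(Z)|\le\max_j|Z-u_j|$, and each $u_j$ has the law of $F(X_t)$. Gaussian concentration, a union bound and (6) show that the fourth moment of (21) is $O(n^2)$. Hence $\mathcal E\to0$. $\square$

### 3.1. *Discussion*

The threshold in Theorem 3.6 is abrupt. With $\exp(I_{s,t}+\delta n)$ points, the total variation error can be made exponentially small. With $\exp(I_{s,t}-\delta n)$ points, $e(r)$ tends to one for every scheme and every $r=o(\sqrt n)$.

Under Assumption 1 alone, and with $r=0$, Theorem 3.5 still gives

$$I(X_{t+1};\mathcal Y_t)-O(\sqrt n)\le\log\frac{N^*(0,t)}{N^*(t,t)}\le I(X_t;\mathcal Y_t)+O(\sqrt n).$$

On-line grids thus have an exponential advantage whenever past measurements carry information of order $n$ about the next state. We have proved that the upper value is the correct one only under Assumption 2.

Under both assumptions, the results also settle the comparison with particle filters for the criterion (4). The bootstrap grid has the best exponent among all grids chosen before $Y_t$ is seen. The best on-line grid improves on it by the factor $\exp(I(X_t;Y_t\mid\mathcal Y_{t-1})+o(n))$. Random sampling from the updated pdf already obtains this whole gain, so no clustering rule can improve the exponent further.

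A small library of precomputed grids cannot replace on-line placement, because the union of its grids is itself an off-line grid. By (20), a library of grids of the on-line size needs at least $\exp(I(X_t;\mathcal Y_t)-o(n))$ members.

Our bounds count points and do not measure the cost of finding them. They do not exclude filters that hold exponentially many points implicitly, such as the block filters of [21].

## 4. Numerical example

Consider $d$ independent copies of

$$X_k=0.9X_{k-1}+W_k,\qquad Y_k=X_k+V_k.$$

We let first $d$ and then $t$ tend to infinity. The unconditional variance tends to $1/0.19\approx5.263$. The Kalman prediction variance tends to the positive root of $z^2-0.81z-1=0$, namely $z\approx1.484$. The posterior variance tends to $z/(1+z)\approx0.597$.

Per coordinate, the on-line exponent is $\frac12\log z$ for the posterior and $\frac12\log((1+z)/2)$ for its mean. Choosing the grid one step late adds $\frac12\log(1+z)$. Choosing it off-line adds $\frac12\log((1+z)/(0.19z))$. Theorems 3.6 and 3.7 give the following critical values of $N^{1/d}$.

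| Grid | Posterior | Conditional mean |
|---|---|---|
| On-line | 1.22 | 1.11 |
| One step late | 1.92 | 1.76 |
| Off-line | 3.62 | 3.31 |

Under either criterion, each additional coordinate multiplies the advantage of on-line over off-line quantization by about $2.97$.

## 5. Conclusion

We have quantified the advantage of on-line quantization that Feuer and Goodwin anticipated. For a fixed horizon, and for linear or lattice models with bi-Lipschitz dynamics and Lipschitz measurements, its logarithm is the mutual information between the state and the measurements, up to $o(n)$. The on-line grid must still have a size set by the conditional information between successive states, and this holds for every Lipschitz model. Both lower bounds apply to all choices of points and nonnegative weights, and both are attained by recursive filters.
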